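# Economic Linear Quadratic MPC With Two Storage Functions: Sharp Stability Bounds for Stabilizable Time-Varying Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stabilizable, time-invariant linear quadratic problems in finite dimension, exponential stability of the optimal closed loop is known to be equivalent to strict pre-dissipativity, and to the existence of two suitably separated storage functions. We make this result quantitative and extend it to unconstrained, uniformly stabilizable, time-varying systems with bounded operators on Hilbert spaces, in discrete time. The cost may be indefinite and singular, and the difference of the two storage functions may be indefinite. We give a closed formula for a strict storage function and an explicit decay rate, and we show that both the margin and the rate are best possible. In this generality, necessity holds if stability is also required for nearly optimal inputs, and fails otherwise. We further bound the stabilizing horizon for terminal costs that uniformly exceed a storage function. For time-invariant problems in finite dimension, we characterize the existence of at least one stabilizing optimal feedback by a linear dissipation inequality.

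**Keywords:** Economic model predictive control; dissipativity; exponential stability; time-varying systems; generalized Riccati equations.

## 1 Introduction

Economic Model Predictive Control (MPC) computes a feedback law by repeatedly solving an Optimal Control Problem (OCP) whose stage cost need not be smallest at the desired operating point. Its stability analysis usually starts from a strict dissipation inequality, which makes the cost positive definite in the state after a rotation [1], [2].

In the linear quadratic case, strict dissipativity has been related to detectability in [3] and, in infinite dimension, in [4]. Stabilizing terminal costs are studied in [5] for positive definite rotated costs and in [6] for nonlinear problems. Singular costs lead to the Constrained Generalized Discrete Algebraic Riccati Equation (CGDARE) [7], [8].

A second approach uses two non-strict storage functions. It originates in the work of Willems [9], who related stability to the gap between the extremal Riccati solutions of regular, controllable problems in continuous time. Olanrewaju and Maciejowski [10] stated a discrete-time criterion based on two storage matrices with nonsingular difference. The closest work to ours is that of Zanon [11]. Its main theorem states that, for a stabilizable pair of constant matrices, three properties are equivalent: the existence of two storage matrices with positive definite difference, strict pre-dissipativity, and exponential stability under all optimal inputs. A nonlinear version of the two-storage condition is investigated in [12].

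The results of [10], [11] are qualitative, and the proof in [11] works with closed-loop eigenvalues. Such arguments do not extend to time-varying or infinite-dimensional systems, where excluding eigenvalues on the unit circle does not give exponential decay. We replace them by a one-step inequality for the difference of two storage functions.

Assuming bounded data and uniform stabilizability, we obtain the following results.

1. A closed formula turns any two uniformly separated storage functions into a strict one, with the best possible margin (Theorem 4.1).
2. The equivalence of [11] extends to time-varying systems on Hilbert spaces, provided that stability is required for nearly optimal inputs too (Theorem 4.2). This requirement is automatic in the setting of [11] and indispensable beyond it.
3. We determine the exact worst-case decay rate in terms of the gap and of the contraction factor and cost of one stabilizing feedback (Theorem 4.6). To our knowledge, this rate and the formula in item 1 are new even for constant matrices.
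4. We bound the stabilizing horizon under a condition on the terminal cost which is necessary, at all sufficiently late times, up to an arbitrarily small shift (Theorems 5.1 and 5.2).
5. For constant matrices, we treat the case, left largely open in [11], in which only some optimal feedbacks are stabilizing (Theorems 6.1 and 6.2).

Two ideas have analogues elsewhere. Adding an auxiliary term to a non-strict Lyapunov function is a standard way of making it strict [13]. In finite-dimensional Hamiltonian dynamics, transversality of the Green bundles characterizes hyperbolicity [14], and their distance bounds the Lyapunov exponents from below [15]. Those results require a convexity or twist condition which is absent here.

Section 2 describes the setting and Section 3 collects auxiliary lemmas. Section 4 contains the main results. Section 5 deals with finite horizons, Section 6 with problems without a gap, and Section 7 concludes.

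## 2 Problem Statement

For $k=0,1,\dots$, let $\mathcal X_k\neq\{0\}$ and $\mathcal U_k$ be real Hilbert spaces. Consider

$$x_{k+1}=A_kx_k+B_ku_k,\qquad H_k=\begin{bmatrix}Q_k&S_k^*\\ S_k&R_k\end{bmatrix}=H_k^*,$$

with stage cost $H_k[z_k]$, where $z=(x,u)$ and $M[z]:=\langle Mz,z\rangle$.

All operator sequences are uniformly bounded in $k$, and inequalities between them are meant for every $k$. We usually omit the time index. If $z=(x,u)$ is a pair at time $k$, then $x_+:=A_kx+B_ku$, and operators applied to $x_+$ carry the index $k+1$. A sequence of transition operators is *exponentially stable* if there are $c\ge1$ and $r\in(0,1)$ such that its trajectories from any initial time $k$ satisfy

$$|x_j|\le c\,r^{\,j-k}|x_k|,\qquad j\ge k. \tag{1}$$

The following assumption holds throughout.

**Assumption 2.1 (Stabilizability).** There are a bounded sequence $F$ and $\theta\in[0,1)$ such that $\|A_k-B_kF_k\|\le\theta$ for all $k$.

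**Remark 2.2.** This is uniform stabilizability, expressed in a convenient norm. If $A-BF$ is exponentially stable with transition operators $\Phi_{j,k}$, then $W_k:=\sum_{j\ge k}\Phi_{j,k}^*\Phi_{j,k}$ satisfies $I\preceq W\preceq wI$ for some $w$, and $W[(A-BF)x]\le(1-1/w)W[x]$. Assumption 2.1 therefore holds for the inner products $\langle W_k\,\cdot,\cdot\rangle$. The qualitative statements below are unaffected by this change, and the constants refer to the new norms.

We speak of the *time-invariant case* if the spaces and $A,B,H,F$ do not depend on $k$, and of the *matrix case* if the spaces are also finite-dimensional.

The infinite-horizon OCP is

$$P_{\mathrm s,k}[x]:=\inf\Big\{\sum_{j\ge k}H_j[z_j]\ :\ (z_j)_{j\ge k}\text{ is a square-summable trajectory},\ x_k=x\Big\}. \tag{2}$$

For a self-adjoint sequence $M$ we define, with the sign convention of [11],

$$H_M[z]:=H[z]+M[x_+]-M[x],$$

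and we denote the blocks of $H_M$ by $Q_M,S_M,R_M$. The map $M\mapsto H_M$ is affine.

**Definition 2.3.** A *storage* is a bounded self-adjoint sequence $\Lambda$ with $H_\Lambda\succeq0$.

- It has *margin* $a>0$ if $H_\Lambda[z]\ge a|x|^2$. The existence of such a storage is called *strict pre-dissipativity*.
- We write $\sigma(\Lambda)$ for the least $\sigma\ge0$ such that $H_\Lambda[(y,-Fy)]\le\sigma^2|y|^2$ for all $k$ and $y$.
- Two storages have *gap* $\delta>0$ if $|(\Lambda_1-\Lambda_2)x|\ge\delta|x|$ for all $k$ and $x$.

No sign is imposed on $\Lambda_1-\Lambda_2$. For constant matrices, having a gap is the rank condition of [10].

Since minimizers need not exist, we write the Riccati equation for a bounded self-adjoint sequence $P$ as

$$\inf_uH_P[(x,u)]=0\qquad\text{for all }k\text{ and }x. \tag{3}$$

Every solution is a storage. For constant matrices, completing the square shows that (3) is equivalent to $R_P\succeq0$ together with the CGDARE

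$$Q_P=S_P^\top R_P^\dagger S_P,\qquad \ker R_P\subseteq\ker S_P^\top .$$

With $K=R_P^\dagger S_P$ and $G=I-R_P^\dagger R_P$, one then has $H_P[z]=R_P[u+Kx]$, and the minimizers in (3) generate the closed loop

$$x_+=(A-BK)x+BGv,\qquad v\text{ arbitrary}. \tag{4}$$

## 3 Preliminary Results

The first three lemmas adapt standard arguments to our setting. We often use that $M[\cdot]^{1/2}$ is a seminorm if $M\succeq0$, and that convexity of the square gives

$$(t\alpha+\beta)^2\le t\alpha^2+\frac{\beta^2}{1-t},\qquad 0\le t<1. \tag{5}$$

**Lemma 3.1.** Let $M\succeq0$ be a bounded operator on a Hilbert space, and let $\pi$ be a bounded linear map onto a Hilbert space, with bounded right inverse $E$. Then $x\mapsto\inf\{M[z]:\pi z=x\}$ is the quadratic form of a bounded nonnegative operator.

*Proof.* The infimum equals $|\Pi M^{1/2}Ex|^2$, where $\Pi$ is the orthogonal projector onto $(M^{1/2}\ker\pi)^\perp$. ∎

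**Lemma 3.2.** If a storage exists, then (2) defines a bounded self-adjoint sequence $P_{\mathrm s}$ which solves (3). Every storage $\Lambda$ satisfies

$$0\preceq P_{\mathrm s}-\Lambda\preceq\frac{\sigma(\Lambda)^2}{1-\theta^2}\,I. \tag{6}$$

In the time-invariant case, $P_{\mathrm s}$ is constant.

*Proof.* The square-summable trajectories starting at time $k$ form a Hilbert space, on which

$$\sum_{j\ge k}H[z_j]=\Lambda[x_k]+\sum_{j\ge k}H_\Lambda[z_j].$$

The feedback $u=-Fx$ provides a bounded right inverse of $z\mapsto x_k$. Lemma 3.1 shows that $P_{\mathrm s}-\Lambda$ is a nonnegative operator, and evaluating the last sum along this feedback gives the upper bound in (6). Splitting off the first step in (2) gives (3). For constant data, (2) does not depend on $k$. ∎

The optimal successor state can be well defined even if the optimal input is not unique or does not exist.

**Lemma 3.3.** Let $P$ solve (3), and let $B^*B\preceq bR_P$ for some $b>0$. There is a unique bounded sequence $A_P$ such that

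$$|x_+-A_Px|^2\le b\,H_P[z]\qquad\text{for all }z. \tag{7}$$

If $A_P$ is exponentially stable, then $P=P_{\mathrm s}$.

*Proof.* For any two inputs,

$$|B(u-u')|\le\sqrt b\,\big(H_P[(x,u)]^{1/2}+H_P[(x,u')]^{1/2}\big).$$

Hence $Ax+Bu^n$ converges along every minimizing sequence $u^n$ in (3), and the limit $A_Px$ does not depend on the sequence. Taking $u'=u^n$ gives (7), which in turn determines $A_P$. By the seminorm property, linear combinations of minimizing sequences are minimizing, so $A_P$ is linear. It is uniformly bounded by (7) with $u=0$.

Now let $V=P_{\mathrm s}-P\succeq0$. We have $0\le H_{P_{\mathrm s}}[z]=H_P[z]+V[x_+]-V[x]$. Along a minimizing sequence this gives $V[x]\le V[A_Px]$. If $A_P$ is exponentially stable, iteration yields $V=0$. ∎

For constant matrices, $B^*B\preceq bR_P$ holds for some $b$ exactly when $BG=0$, and then $A_P=A-BK$.

The next inequality is the basis of our analysis.

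**Lemma 3.4.** Let $\Lambda_1,\Lambda_2$ be storages, $\Delta=\Lambda_1-\Lambda_2$ and $\sigma_i\ge\sigma(\Lambda_i)$. Then, for every $z$,

$$|\Delta x|\le\theta|\Delta x_+|+\sigma_1H_{\Lambda_1}[z]^{1/2}+\sigma_2H_{\Lambda_2}[z]^{1/2}. \tag{8}$$

*Proof.* Let $|y|=1$ and $\zeta=(y,-Fy)$. Polarizing the identity $H_{\Lambda_1}[z]-H_{\Lambda_2}[z]=\Delta[x_+]-\Delta[x]$ gives

$$\langle\Delta x,y\rangle=\langle\Delta x_+,(A-BF)y\rangle-\langle H_{\Lambda_1}z,\zeta\rangle+\langle H_{\Lambda_2}z,\zeta\rangle .$$

The first term on the right is at most $\theta|\Delta x_+|$. Since $H_{\Lambda_i}\succeq0$, the Cauchy–Schwarz inequality gives $|\langle H_{\Lambda_i}z,\zeta\rangle|\le\sigma_iH_{\Lambda_i}[z]^{1/2}$. Taking the supremum over $y$ proves (8). ∎

## 4 Main Results

We first construct a strict storage and use it to characterize stability. We then compute the decay rate and show that our constants cannot be improved.

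### 4.1 Construction of a Strict Storage

**Theorem 4.1.** Suppose that Assumption 2.1 holds. Let $\Lambda_1,\Lambda_2$ be storages, $\Delta=\Lambda_1-\Lambda_2$, $\sigma_i\ge\sigma(\Lambda_i)$ and $\sigma=\sigma_1+\sigma_2>0$. Then

$$\Lambda^\circ:=\frac{\sigma_1\Lambda_1+\sigma_2\Lambda_2}{\sigma}+\frac{\theta(1-\theta)}{\sigma^2}\,\Delta^2 \tag{9}$$

satisfies

$$H_{\Lambda^\circ}[z]\ge\frac{(1-\theta)^2}{\sigma^2}\,|\Delta x|^2. \tag{10}$$

In particular, a gap $\delta$ yields the margin $a_*=(1-\theta)^2\delta^2/\sigma^2$.

*Proof.* Let $\bar\Lambda=(\sigma_1\Lambda_1+\sigma_2\Lambda_2)/\sigma$. By the Cauchy–Schwarz inequality,

$$\big(\sigma_1H_{\Lambda_1}[z]^{1/2}+\sigma_2H_{\Lambda_2}[z]^{1/2}\big)^2\le\sigma\big(\sigma_1H_{\Lambda_1}[z]+\sigma_2H_{\Lambda_2}[z]\big)=\sigma^2H_{\bar\Lambda}[z].$$

Squaring (8) and applying (5) with $t=\theta$, we obtain

$$H_{\bar\Lambda}[z]\ge\frac{1-\theta}{\sigma^2}\big(|\Delta x|^2-\theta|\Delta x_+|^2\big).$$

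Adding $\theta(1-\theta)\sigma^{-2}\big(|\Delta x_+|^2-|\Delta x|^2\big)$ to both sides gives (10). ∎

### 4.2 Exponential Stability

**Theorem 4.2.** Under Assumption 2.1, the following are equivalent.

1. There are two storages with a gap.
2. There are two storages with $\Lambda_1-\Lambda_2\succeq\delta I$ for some $\delta>0$.
3. There is a storage with a margin.
4. There are a solution $P$ of (3) and constants $\varepsilon>0$, $c\ge1$, $r\in(0,1)$ such that (1) holds along every finite trajectory whose steps satisfy $H_P[z_i]\le\varepsilon|x_i|^2$.
5. There is a solution $P$ of (3) such that $B^*B\preceq bR_P$ for some $b>0$ and $A_P$ is exponentially stable.

In statements 4 and 5, necessarily $P=P_{\mathrm s}$. In the time-invariant case, all these operators can be chosen constant.

*Proof.* The implication 2 ⇒ 1 is immediate, and 1 ⇒ 3 is Theorem 4.1.

*3 ⇒ 2.* If $\Lambda$ has margin $a$, then $H_{\Lambda+aI}[z]=H_\Lambda[z]+a|x_+|^2-a|x|^2\ge0$. Thus $\Lambda+aI$ is a storage.

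*3 ⇒ 4.* By the previous step and (6), $V=P_{\mathrm s}-\Lambda$ satisfies $aI\preceq V\preceq dI$ for some $d$. If $H_{P_{\mathrm s}}[z]\le\frac a2|x|^2$, then

$$V[x_+]=V[x]+H_{P_{\mathrm s}}[z]-H_\Lambda[z]\le\Big(1-\frac a{2d}\Big)V[x].$$

This proves (1) with $\varepsilon=a/2$.

*4 ⇒ 5.* Fix a time and a unit vector $x$, and choose $u$ with $H_P[(x,u)]\le\varepsilon/4$. If $R_P[v]\le\varepsilon/4$, then $H_P[(x,u\pm v)]\le\varepsilon$. Both successors $Ax+Bu\pm Bv$ then have norm at most $c$, so $|Bv|\le c$. By homogeneity, $B^*B\preceq bR_P$ with $b=4c^2/\varepsilon$.

For $0<\varepsilon'\le\varepsilon$ and any initial state, (3) allows us to choose inputs with $H_P[z_i]\le\varepsilon'|x_i|^2$, taking $u_i=0$ if $x_i=0$. The resulting trajectory satisfies (1), and (7) gives $|x_{i+1}-A_Px_i|\le\sqrt{b\varepsilon'}\,|x_i|$. Letting $\varepsilon'\to0$ on each finite interval proves (1) for $A_P$. Lemma 3.3 then gives $P=P_{\mathrm s}$.

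*5 ⇒ 3.* As in [11], we subtract a small Lyapunov function from $P$. Let $A_P$ satisfy (1), with transition operators $\Phi_{j,k}$, and choose $s\in(r,1)$. The operators

$$Y_k=\sum_{j\ge k}s^{-2(j-k)}\Phi_{j,k}^*\Phi_{j,k}$$

satisfy $I\preceq Y\preceq\bar yI$ for some $\bar y$, and $Y[A_Px]\le s^2Y[x]$. By (5) and (7),

$$Y[x_+]\le sY[x]+\frac{\bar yb}{1-s}H_P[z].$$

With $\tau=(1-s)/(\bar yb)$, it follows that

$$H_{P-\tau Y}[z]\ge\tau(1-s)Y[x]\ge\tau(1-s)|x|^2 .$$

In the time-invariant case, $P_{\mathrm s}$, $A_{P_{\mathrm s}}$ and $Y$ are constant, which proves the last claim. ∎

When these conditions hold we write $A_{\mathrm s}:=A_{P_{\mathrm s}}$. An optimal trajectory of (2) has $H_{P_{\mathrm s}}[z_j]=0$ for all $j$, so it obeys $x_+=A_{\mathrm s}x$ by (7).

**Remark 4.3.** In the matrix case, statement 5 says that the CGDARE has a stabilizing solution with $R_P\succeq0$ and $BG=0$. The equivalence of statements 2, 3 and 5 is then the main theorem of [11], and statement 1 is the criterion of [10]. The sufficiency proof in [11] appeals to the existence of a minimizer among convergent trajectories. Controllability alone does not provide one, as $x_+=x+u$ with cost $u^2$ shows. Theorem 4.1 removes the need for that step.

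The next example shows that neither the tolerance in statement 4 nor Assumption 2.1 can be omitted.

**Example 4.4.** Let $x_+=u$ and $H_k[z]=u^2/(k+1)$. Then $P_{\mathrm s}=0$, and the unique optimal input $u=0$ reaches the origin in one step. However, the trajectory with states $0,1,0$ at times $k,k+1,k+2$ has cost $1/(k+1)$, whereas a margin $a$ would force its cost to be at least $a$. Hence no margin exists, although all optimal trajectories decay exponentially. The same happens for the time-invariant system $x_+=u$ on $\ell^2$ with cost $\sum_{i\ge1}u_i^2/i$.

For the non-stabilizable system $x_+=x$ with zero cost, every constant is a storage, but no storage has a margin.

**Remark 4.5.** Formula (9) only involves the operators at time $k$, so it preserves constancy and periodicity. It also covers multiplicative noise. Let $x_+=A(\omega_k)x+B(\omega_k)u$, with bounded i.i.d. random matrices, be mean-square stabilizable by a constant gain. Take for $\mathcal X_k$ and $\mathcal U_k$ the square-integrable random vectors depending on $\omega_0,\dots,\omega_{k-1}$. Then $W$ in Remark 2.2 is a constant matrix. Two storage matrices with nonsingular difference yield a strict storage matrix through (9), with $\Delta W^{-1}\Delta$ in place of $\Delta^2$, and (1) expresses mean-square decay.

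### 4.3 The Exact Decay Rate

Inserting the margin $a_*$ in the proof of 3 ⇒ 4 only gives a rate $r$ with $1-r$ of order $\delta^2$. The correct order is $\delta$, even if $\Delta$ is indefinite.

**Theorem 4.6.** Suppose that Assumption 2.1 holds. Let $\Lambda_1,\Lambda_2$ be storages with gap $\delta$, and let $m\ge\max_i\sigma(\Lambda_i)^2$. Then $\delta\le m/(1-\theta^2)$, and

$$r_*:=\frac{\delta\theta+\sqrt{m^2-m\delta(1-\theta^2)}}{m+\delta\theta^2} \tag{11}$$

lies in $[\theta,1)$. For every $r\in[r_*,1)$ with $r>\theta$, the sequence $A_{\mathrm s}$ satisfies (1) with this $r$ and

$$c=\frac{2m}{\delta}\sqrt{\frac{r}{(1-\theta^2)(1-\theta r)(r-\theta)}} .$$

In particular, $r=r_*$ is admissible whenever $\delta<m/(1-\theta^2)$.

*Proof.* By Theorem 4.2, $A_{\mathrm s}$ exists and is exponentially stable. Let $V_i=P_{\mathrm s}-\Lambda_i$. By (6), $0\preceq V_i\preceq m(1-\theta^2)^{-1}I$. Since $\Delta=V_2-V_1$, we get $\delta\le m/(1-\theta^2)$. The function

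$$g(r)=\frac{m(1-r^2)}{(1-\theta r)^2}$$

decreases strictly from $m/(1-\theta^2)$ to $0$ on $[\theta,1]$, and (11) is the solution of $g(r)=\delta$ in this interval. For the chosen $r$ we therefore have $0<g:=g(r)\le\delta$.

We apply Lemma 3.4 to the pair $P_{\mathrm s},\Lambda_i$, noting that $H_{\Lambda_i}[z]=H_{P_{\mathrm s}}[z]+V_i[x]-V_i[x_+]$. Passing to the limit along a minimizing sequence in (3), and writing $x_+=A_{\mathrm s}x$ from now on, we obtain

$$|V_ix|\le\theta|V_ix_+|+\sqrt{m\,(V_i[x]-V_i[x_+])}.$$

Set $\kappa=(1-\theta r)/m$. Inequality (5) with $t=\theta r$ and $\alpha=|V_ix_+|/r$ gives

$$\kappa|V_ix|^2\le\frac{\kappa\theta}{r}|V_ix_+|^2+V_i[x]-V_i[x_+].$$

In terms of $\Psi_i:=V_i-(\kappa\theta/r)V_i^2$, this reads

$$\Psi_i[x_+]\le V_i[x]-\kappa|V_ix|^2. \tag{12}$$

We show that $\Psi=\Psi_1+\Psi_2$ is a Lyapunov function with rate $r$.

First, the right side of (12) equals $\Psi_i[x]-\kappa(1-\theta/r)|V_ix|^2$. Summing along a trajectory of $A_{\mathrm s}$, which tends to zero, yields $\Psi_i[x]\ge\kappa(1-\theta/r)|V_ix|^2$. Since $|V_1x|^2+|V_2x|^2\ge\frac12|\Delta x|^2$, we conclude that

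$$\frac{\kappa}{2}\Big(1-\frac\theta r\Big)\delta^2I\preceq\Psi\preceq\frac{2m}{1-\theta^2}I. \tag{13}$$

Second, let $\beta=\kappa(1-\theta r)$, so that $\beta g=1-r^2$. Subtracting $r^2\Psi_i[x]$ from (12) and completing the square gives

$$\Psi_i[x_+]-r^2\Psi_i[x]\le(1-r^2)V_i[x]-\beta|V_ix|^2=\beta\Big(\frac{g^2}{4}|x|^2-\Big|V_ix-\frac g2x\Big|^2\Big).$$

The two vectors $V_ix-\frac g2x$ differ by $\Delta x$, so their squared norms add up to at least $\frac12\delta^2|x|^2$. Hence

$$\Psi[x_+]-r^2\Psi[x]\le\frac\beta2\,(g^2-\delta^2)|x|^2\le0 .$$

Together with (13), this proves (1) with the stated constant. ∎

For small $\delta/m$, formula (11) gives $1-r_*\sim(1-\theta)^2\delta/(2m)$. A single scalar family attains both $a_*$ and $r_*$.

**Theorem 4.7 (Sharpness).** Let $\theta\in[0,1)$.

1. If $0<\delta\le\sigma^2/(1-\theta^2)$, some scalar time-invariant problem satisfies the hypotheses of Theorem 4.1 with these $\theta,\sigma$ and gap $\delta$, and has no storage with margin larger than $a_*$.
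2. If $0<\delta\le m/(1-\theta^2)$, some scalar time-invariant problem satisfies the hypotheses of Theorem 4.6 with these $\theta,m,\delta$, and has $A_{\mathrm s}=r_*$.

These ranges contain all values of $\delta$ that can occur.

*Proof.* For $\rho\in[\theta,1)$ and $s>0$, take

$$x_+=\theta x+u,\qquad F=0,\qquad H[z]=s(x_+-\rho x)^2,$$

with $\Lambda_1=0$ and $\Lambda_2=-s(1-\rho^2)$. Then $H_{\Lambda_2}[z]=s(\rho x_+-x)^2$. Both are thus storages, with

$$\delta=s(1-\rho^2),\qquad \sigma(\Lambda_1)=\sqrt s\,(\rho-\theta)\le\sigma(\Lambda_2)=\sqrt s\,(1-\theta\rho).$$

For the first claim, $\sigma=\sqrt s\,(1+\rho)(1-\theta)$, so $a_*=s(1-\rho)^2$. This is the stage cost of the trajectory $x_k\equiv1$. Averaging the dissipation inequality along this trajectory shows that no bounded storage has a larger margin. As $\rho$ varies, $\delta/\sigma^2$ takes every value in $(0,1/(1-\theta^2)]$, and $s$ fixes the scale.

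For the second claim, $P_{\mathrm s}=0$ and $A_{\mathrm s}=\rho$. Choose $\rho=r_*$ and $s=\delta/(1-r_*^2)$. The identity $g(r_*)=\delta$ then gives $\sigma(\Lambda_2)^2=m$.

The last assertion follows from the bound on $\delta$ in Theorem 4.6, where one may also take $m=\sigma^2$. ∎

## 5 Finite Horizon and Terminal Cost

Given a bounded self-adjoint sequence $P^{\mathrm f}$, the receding-horizon problem at time $k$ and state $x$ is

$$P^{(N)}_k[x]:=\inf\Big\{\sum_{j=k}^{k+N-1}H[z_j]+P^{\mathrm f}[x_{k+N}]\ :\ z\text{ is a trajectory},\ x_k=x\Big\}. \tag{14}$$

In [5], [11], stability for sufficiently large $N$ is obtained for constant matrices when $P^{\mathrm f}$ exceeds the stabilizing solution of the reverse Riccati equation, which is a particular storage. The next theorem allows any storage, needs neither controllability nor invertibility of $A$, and provides an explicit horizon.

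**Theorem 5.1.** Suppose that Assumption 2.1 holds and that $\Lambda^\circ$ is a storage with margin $a$, for instance the one obtained from (9) and a gap. Let $P^{\mathrm f}\succeq\Lambda+\varepsilon I$ for some storage $\Lambda$ and some $\varepsilon\in(0,a]$. Choose $d$ such that $P_{\mathrm s}-\Lambda$, $P_{\mathrm s}-\Lambda^\circ$ and $P^{\mathrm f}-P_{\mathrm s}$ are all $\preceq dI$, and set $\gamma=a/d$. Then $\gamma\le1$ and

$$\sup_k\big\|P^{(N)}_k-P_{\mathrm s,k}\big\|\le\frac{4d^2}{\varepsilon}(1+\gamma)^{-N}. \tag{15}$$

Suppose further that

$$N\ge1+\frac{\ln\big(16d^2/(a\varepsilon)\big)}{\ln(1+\gamma)},$$

and that at each time the controller applies the first element of an input sequence which solves (14) to within $\frac a4|x|^2$. Then the closed loop satisfies

$$|x_j|^2\le\frac4{3\gamma}\Big(1-\frac\gamma4\Big)^{j-k}|x_k|^2 .$$

*Proof.* Define $T(M)[x]=M[x]+\inf_uH_M[(x,u)]$. By Lemma 3.1, $T$ maps the bounded self-adjoint sequences lying above a given storage into themselves. It is monotone, and dynamic programming gives $P^{(N)}=T^N(P^{\mathrm f})$. Let $V=P_{\mathrm s}-\Lambda^\circ$. As in the proof of Theorem 4.2, $aI\preceq V\preceq dI$, so $\gamma\le1$.

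For the upper bound, let $\mu\ge0$. Since $H_{P_{\mathrm s}+\mu V}=(1+\mu)H_{P_{\mathrm s}}-\mu H_{\Lambda^\circ}$, equation (3) gives

$$T(P_{\mathrm s}+\mu V)\preceq P_{\mathrm s}+\mu V-\mu aI\preceq P_{\mathrm s}+\mu(1-\gamma)V.$$

Starting from $P^{\mathrm f}\preceq P_{\mathrm s}+(d/a)V$, we obtain $P^{(N)}-P_{\mathrm s}\preceq(d^2/a)(1-\gamma)^NI$, which is within the bound (15).

For the lower bound, consider the storages

$$\Lambda(t)=(1-t)^2\Lambda+2t(1-t)\Lambda^\circ+t^2P_{\mathrm s},\qquad t\in[0,1].$$

They satisfy $T(\Lambda(t))\succeq\Lambda(t)+2at(1-t)I$ and

$$\Lambda'(t)=2(1-t)(\Lambda^\circ-\Lambda)+2t(P_{\mathrm s}-\Lambda^\circ)\preceq2dI.$$

Let $t_0=\varepsilon/(2d)$ and $t_{N+1}=t_N+\gamma t_N(1-t_N)$, so that $t_N\in(0,1)$. Then $\Lambda(t_0)\preceq P^{\mathrm f}$ and $\Lambda(t_{N+1})\preceq T(\Lambda(t_N))$. By induction,

$$P^{(N)}\succeq\Lambda(t_N)\succeq P_{\mathrm s}-2d(1-t_N)I .$$

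Moreover,

$$\frac{1-t_{N+1}}{t_{N+1}}=\frac{1-t_N}{t_N}\cdot\frac{1-\gamma t_N}{1+\gamma-\gamma t_N}\le\frac1{1+\gamma}\cdot\frac{1-t_N}{t_N}.$$

Thus $1-t_N\le(1+\gamma)^{-N}/t_0$, and (15) follows.

Finally, let $\eta=a/4$. For the stated horizons, $P^{(N-1)}$ and $P^{(N)}$ are within $\eta$ of $P_{\mathrm s}$. The applied input satisfies $H[z]+P^{(N-1)}[x_+]\le P^{(N)}[x]+\eta|x|^2$, so $H_{P_{\mathrm s}}[z]\le\eta|x_+|^2+2\eta|x|^2$. Put $\tilde V=V-\eta I$. The identity $V[x_+]-V[x]=H_{P_{\mathrm s}}[z]-H_{\Lambda^\circ}[z]$ yields

$$\tilde V[x_+]\le\tilde V[x]-\eta|x|^2\le(1-\gamma/4)\tilde V[x].$$

Since $3\eta I\preceq\tilde V\preceq dI$, the claim follows. ∎

By (6), a valid $d$ can be computed without solving the Riccati equation. We do not claim that this horizon is minimal. The condition on the terminal cost, however, is nearly necessary even for (14) to have a finite value. The proof modifies the required supply of [16] by adding a penalized disturbance, which replaces controllability.

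**Theorem 5.2.** Suppose that Assumption 2.1 holds and that a storage exists. Let the value of (14) at $k=0$, $x=0$ be finite for all $N\ge N_0\ge1$. Then for every $\varepsilon>0$ there is a storage $\Lambda$ with $P^{\mathrm f}_k\succeq\Lambda_k-\varepsilon I$ for all $k\ge N_0$. In the time-invariant case with constant $P^{\mathrm f}$, it can be chosen constant.

*Proof.* Replacing $H,P^{\mathrm f}$ by $H_{P_{\mathrm s}},P^{\mathrm f}-P_{\mathrm s}$, we may assume $H\succeq0$. Let $N\ge N_0$. By homogeneity, every trajectory of length $N$ from $x_0=0$ has nonnegative cost in (14).

Consider a disturbed trajectory, defined by $x_0=w_0$ and $x_{j+1}=Ax_j+Bu_j+w_{j+1}$, and write $\|w\|^2=\sum_{j\le N}|w_j|^2$. Let $e_0=w_0$ and $e_{j+1}=(A-BF)e_j+w_{j+1}$. Then $\sum_{j\le N}|e_j|^2\le(1-\theta)^{-2}\|w\|^2$, and $z_j-(e_j,-Fe_j)$ is an undisturbed trajectory from zero.

Let $p=\sup_k\|P^{\mathrm f}_k\|$ and $s>0$. Young's inequality, applied to the cost of this undisturbed trajectory, gives a constant $c_s$, independent of $N$, such that

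$$0\le(1+s)\Big(\sum_{j<N}H[z_j]+c_s\|w\|^2\Big)+P^{\mathrm f}[x_N]+ps|x_N|^2. \tag{16}$$

For every $N\ge0$, let $\Gamma_N[x]$ be the infimum of $\sum_{j<N}H[z_j]+c_s\|w\|^2$ over disturbed trajectories with $x_N=x$. By Lemma 3.1 this is a quadratic form, and using $w_N$ alone shows $0\preceq\Gamma_N\preceq c_sI$. Appending one undisturbed step gives $\Gamma_{N+1}[x_+]\le\Gamma_N[x]+H[z]$, so $\Lambda=-\Gamma$ is a storage. By (16), for $N\ge N_0$,

$$\Lambda_N\preceq\frac{P^{\mathrm f}_N+psI}{1+s}\preceq P^{\mathrm f}_N+2psI .$$

It remains to choose $s$ with $2ps\le\varepsilon$. In the time-invariant case, prepending a zero step gives $\Gamma_{N+1}\preceq\Gamma_N$, and the strong limit of $-\Gamma_N$ is the required constant storage. ∎

## 6 The Case Without a Gap

This section concerns the matrix case, with state dimension $n$ and constant storages. If no gap exists, some trajectories of (4) do not converge to zero. Since (10) holds for singular $\Delta$ too, it identifies the outputs which still converge. The choice $C=I$ recovers the stability criterion of Section 4.

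**Theorem 6.1.** Consider the matrix case under Assumption 2.1. Suppose that a storage exists, and let $K,G$ correspond to $P_{\mathrm s}$. For any matrix $C$ with $n$ columns, the following are equivalent.

1. There are storages with $\ker(\Lambda_1-\Lambda_2)\subseteq\ker C$.
2. There are a symmetric $\Lambda$ and $a>0$ with $H_\Lambda[z]\ge a|Cx|^2$ for all $z$.
3. $Cx_k\to0$ along every trajectory of (4).

*Proof.* The implication 1 ⇒ 2 follows from (10), because the kernel inclusion bounds $|Cx|$ by a multiple of $|\Delta x|$. For 2 ⇒ 1, take the storages $\Lambda+aC^\top C$ and $\Lambda$.

For 2 ⇒ 3, let $V=P_{\mathrm s}-\Lambda\succeq0$. Along (4) we have $V[x]-V[x_+]=H_\Lambda[z]$, so $a\sum_k|Cx_k|^2\le V[x_0]$.

For 3 ⇒ 2, write $A_K=A-BK$. We claim that $CA_K^jBG=0$ for all $j\ge0$. Otherwise, let $j$ be the first index for which this fails. Then $Cx_{k+j+1}$ depends only on $x_0,v_0,\dots,v_k$, with nonzero coefficient for $v_k$. The $v_k$ can thus be chosen recursively so that $|Cx_{k+j+1}|\ge1$ for all $k$, contradicting statement 3.

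Taking $v=0$ gives $CA_K^k\to0$, so the observable modes of $(C,A_K)$ are Schur stable. Hence

$$Y=\sum_{k\ge0}s^{-2k}(CA_K^k)^\top CA_K^k$$

converges for some $s\in(0,1)$. It satisfies $Y\succeq C^\top C$, $Y[A_Kx]\le s^2Y[x]$ and $YBG=0$. The last identity gives $B^\top YB\preceq bR_{P_{\mathrm s}}$ for some $b>0$. Since $x_+=A_Kx+B(u+Kx)$, inequality (5) yields

$$Y[x_+]\le sY[x]+\frac b{1-s}H_{P_{\mathrm s}}[z].$$

Statement 2 follows with $\Lambda=P_{\mathrm s}-\frac{1-s}{b}Y$ and $a=(1-s)^2/b$. ∎

We finally ask whether at least one optimal feedback is stabilizing. This question has been studied through system zeros and geometric methods [7], [8] and, in continuous time, through semidefinite duality [17]. The attempt in [11] to express it by dissipativity leads to a nonlinear matrix inequality which also involves a solution of the CGDARE. We give a linear inequality whose data are computed directly from $A$, $B$ and $H$.

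Call a trajectory of length $2n$ a *loop* if $x_0=x_{2n}=0$. Let $\mathcal N$ be the null space of the symmetric bilinear form associated with $\sum_{j<2n}H[z_j]$ on the space of loops. Let $\mathcal R=\{x_n:z\in\mathcal N\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal R^\perp$.

**Theorem 6.2.** In the matrix case under Assumption 2.1, the following are equivalent.

1. The CGDARE has a solution $P$ with $R_P\succeq0$ such that $A-BK-BGL$ is Schur stable for some $L$.
2. There are a symmetric $\Lambda$ and $a>0$ such that

$$\begin{bmatrix}Q_\Lambda-a\Pi&S_\Lambda^\top\\ S_\Lambda&R_\Lambda\end{bmatrix}\succeq0. \tag{17}$$

*Proof.* Either statement provides a storage, so $P_{\mathrm s}$ exists. In statement 1 necessarily $P=P_{\mathrm s}$: as in Lemma 3.3, the nonnegative form $P_{\mathrm s}-P$ is nondecreasing along the stable closed loop, and therefore vanishes. We may thus let $K,G$ correspond to $P_{\mathrm s}$.

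The cost of a loop equals $\sum_{j<2n}H_{P_{\mathrm s}}[z_j]$, a sum of nonnegative terms. Hence $\mathcal N$ consists of the loops generated by minimizers of (3), whose states obey (4). Every reachable state of (4) can be reached from zero in $n$ steps and returned to zero in $n$ further steps. Consequently, $\mathcal R$ is the reachable subspace of $(A-BK,BG)$.

This pair is stabilizable exactly when $A-BK$ induces a Schur stable map on $\mathbb R^n/\mathcal R$, that is, when $\Pi x_k\to0$ along all trajectories of (4). Theorem 6.1 with $C=\Pi$ concludes the proof. ∎

**Example 6.3.** The data

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}2&0\\1&1\end{bmatrix},\quad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad S=0,\quad R=0$$

come from [7], and are treated in [11] by pre-stabilizing, solving the CGDARE and regularizing. The loops of zero cost are those whose second state component vanishes identically. As $B$ is invertible, $\mathcal R$ is the first coordinate axis and $\Pi=Q$. Inequality (17) holds with $\Lambda=0$ and $a=1$, so a stabilizing optimal feedback exists.

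## 7 Conclusions

For uniformly stabilizable systems with bounded data, a gap between two storage functions gives a strict storage function in closed form and an explicit decay rate. Both bounds are attained by scalar problems, so time variation, infinite dimension and an indefinite gap do not worsen them. The resulting characterization of stability contains the main theorem of [11], and in general it must involve nearly optimal inputs. We also obtained an explicit stabilizing horizon and, for constant matrices, a linear dissipation inequality for the existence of a stabilizing optimal feedback. Constraints, unbounded operators and the minimal stabilizing horizon are not covered by our analysis.

## References

[1] R. Amrit, J. B. Rawlings, and D. Angeli, "Economic optimization using model predictive control with a terminal cost," *Annual Reviews in Control*, vol. 35, 2011.

[2] T. Faulwasser, L. Grüne, and M. A. Müller, "Economic nonlinear model predictive control," *Foundations and Trends in Systems and Control*, vol. 5, 2018.

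[3] L. Grüne and R. Guglielmi, "Turnpike properties and strict dissipativity for discrete time linear quadratic optimal control problems," *SIAM J. Control Optim.*, vol. 56, 2018.

[4] L. Grüne, F. Philipp, and M. Schaller, "Strict dissipativity for generalized linear-quadratic problems in infinite dimensions," arXiv:2202.08178, 2022.

[5] M. Zanon and L. Grüne, "Stabilization of strictly pre-dissipative receding horizon linear quadratic control by terminal costs," *Automatica*, vol. 187, 112871, 2026.

[6] L. Grüne and M. Zanon, "Stabilization of strictly pre-dissipative nonlinear receding horizon control by terminal costs," *Automatica*, vol. 187, 112870, 2026.

[7] A. Ferrante and L. Ntogramatzidis, "The generalised discrete algebraic Riccati equation in linear-quadratic optimal control," *Automatica*, vol. 49, 2013.

[8] A. A. Stoorvogel and A. Saberi, "The discrete algebraic Riccati equation and linear matrix inequality," *Linear Algebra Appl.*, vol. 274, 1998.

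[9] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automatic Control*, vol. 16, 1971.

[10] O. I. Olanrewaju and J. M. Maciejowski, "Implications of dissipativity on stability of economic model predictive control—The indefinite linear quadratic case," *Systems & Control Letters*, vol. 100, 2017.

[11] M. Zanon, "Economic linear quadratic MPC with non-unique optimal solutions," arXiv preprint, November 2025.

[12] M. Zanon, "Rethinking strict dissipativity for economic MPC," preprint, 2026.

[13] M. Malisoff and F. Mazenc, *Constructions of Strict Lyapunov Functions*. Springer, 2009.

[14] P. Eberlein, "When is a geodesic flow of Anosov type? I," *J. Differential Geometry*, vol. 8, 1973.

[15] M.-C. Arnaud, "Lower and upper bounds for the Lyapunov exponents of twisting dynamics: a relationship between the exponents and the angle of the Oseledet's splitting," arXiv:1103.0194, 2011.

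[16] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, 1972.

[17] D. D. Yao, S. Zhang, and X. Y. Zhou, "Stochastic linear-quadratic control via semidefinite programming," *SIAM J. Control Optim.*, vol. 40, 2001.
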